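\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\E}{\mathrm{e}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PA}{\mathcal{P}}
\newcommand{\Act}{\mathcal{U}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\Usm}{\mathfrak{U}_{\mathsf{sm}}}
\newcommand{\Upm}{\mathfrak{U}_{\mathsf{p}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tc}{\tilde{c}}

\title{Single Controller Games and Risk-Sensitive Cost Minimization:\\
A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a corrected form of the Arapostathis--Borkar theorem on
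the single controller game associated with a finite risk-sensitive control problem.
If the transition supports do not depend on the action, the game has a stationary,
possibly randomized, saddle point, and its value is the infimum of their linear
program. The value for general supports is obtained by deleting transitions.
The same argument gives a dynamic program for the risk-sensitive cost,
which can exceed the value of the game.
Two-state examples show that the corrections are necessary.
\end{abstract}

\section{Introduction}

Risk-sensitive control of finite Markov chains goes back to \cite{HM}, and its
connection with ergodic games having a relative entropy payoff to \cite{FH}.
Arapostathis and Borkar \cite{AB} considered a version of this game in which only
the maximizer moves the chain. Their main result, \cite[Theorem~3.1]{AB}, asserts
that, with no irreducibility hypothesis, the game has a value and optimal stationary
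policies, and that these are given by a pair of semi-infinite linear programs.
Dynamic programming equations are deduced in \cite[Theorem~4.1]{AB}.
The argument discretizes the maximizer's actions, applies Vrieze's theory of finite
single controller games \cite{Vrieze}, and passes to the limit.
The later account \cite{Borkar} refers to the same argument, and we know of no other.

These theorems are false as printed, for three reasons.
First, the minimizer may have no optimal \emph{pure} policy, and the value may be
strictly below the risk-sensitive cost, even if all transition probabilities are
positive. Second, the primal infimum need not be attained, and the dynamic
programming equations need not have a solution. Third, if the transition supports
depend on the action, the value may be $-\infty$, the minimizer may have no optimal
policy, and some transitions must be deleted before the linear programs are formed.
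We prove every clause of \cite[Theorem~3.1]{AB}, amended only on these points.

Our proof rests on one observation. In this game, randomizing the action replaces
the weights $\E^{c(i,u)}p(j\,|\,i,u)$ by their \emph{geometric} mean. The game is
therefore itself a multiplicative control problem, whose actions are the mixed
actions. The minimizer in its dynamic programming equation is optimal for one player,
and the first order condition at that minimizer says that the twisted kernel is
optimal for the other. No discretization, minimax theorem, linear programming duality
theorem, Perron--Frobenius theory or result on stochastic games is needed.

The equation we use is not new. It is, in substance, the optimality system of
Alan\'is-Dur\'an and Cavazos-Cadena \cite{AC}, who obtained it by discounted
approximation (see also \cite{CH11}). Lemma~\ref{L} and Theorem~\ref{T4}\,(i) should
be credited to them. We give brief, complete proofs of both.
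Entrywise geometric means of positive matrices appear already in \cite{Kingman},
and our treatment of the dual program follows the complementary slackness arguments
of \cite{HK,Vrieze}.

Section~\ref{S2} sets up the model, and Section~\ref{S3} proves the main theorem.
Section~\ref{S4} returns to the risk-sensitive cost, and shows that a saddle point
with a pure policy does exist if the maximizer may see the action.
The counterexamples are in Section~\ref{S5}.

\section{The control problem and the game}\label{S2}

Let $\{X_n\}$ be a controlled Markov chain on $S=\{1,\dots,s\}$, with finite action
set $\Act$, transition probabilities $p(j\,|\,i,u)$ and real running cost $c(i,u)$.
The optimal risk-sensitive cost is
\[
\lambda^*_i := \inf_{\{Z_m\}}\,\limsup_{n\to\infty}\,\frac1n
\log\mathbb{E}_i\Bigl[\E^{\sum_{m<n}c(X_m,Z_m)}\Bigr],\qquad i\in S,
\]
where $\{Z_m\}$ ranges over all admissible controls, which may be randomized and
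history dependent. A stationary policy is an element $v=(v_i)$ of
$\Usm:=\PA(\Act)^s$, where $\PA(\cdot)$ is the set of probability vectors.
We identify actions with Dirac masses, and write $\Upm:=\Act^s$ for the pure policies.
Vector inequalities are componentwise, and $\one$ is the column vector of ones.

The model is determined by its \emph{weights}
$a_{ij}(u):=\E^{c(i,u)}p(j\,|\,i,u)$, and any nonnegative weights with positive row
sums define a model. We extend them to $y\in\PA(\Act)$ by
\begin{equation}\label{geo}
a_{ij}(y):=\prod_{u\in\Act}a_{ij}(u)^{y(u)},\qquad 0^0:=1 .
\end{equation}

\begin{definition}[the game of \cite{AB}]
Let $N_i:=\{j:\max_u p(j\,|\,i,u)>0\}$, and let $\cQ$ be the set of stochastic matrices
$q$ with rows $q_i\in\PA(N_i)$. For $\xi\in\PA(N_i)$ and $y\in\PA(\Act)$, the reward is
\begin{equation}\label{rew}
\tc(i,\xi,y):=\sum_u y(u)\Bigl[c(i,u)-D\bigl(\xi\,\|\,p(\cdot\,|\,i,u)\bigr)\Bigr]
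=\sum_j \xi_j\log\frac{a_{ij}(y)}{\xi_j}\;\in[-\infty,\infty).
\end{equation}
Here $D$ is the Kullback--Leibler divergence, and terms with a zero coefficient are
always omitted. Write $\tc(q,v)$ for the vector with entries $\tc(i,q_i,v_i)$.
The maximizer chooses $q\in\cQ$, the minimizer chooses $v\in\Usm$, and the payoff from
state $i$ is the $i$th entry of
\[
\Phi(q,v):=\lim_{n\to\infty}\frac1n\sum_{k<n}q^k\,\tc(q,v).
\]
This entry is $-\infty$ exactly when $q$ can lead from $i$ to a state with reward
$-\infty$. The game has the \emph{value} $\Phi^*$ if
\begin{equation}\label{val}
\Phi^*_i=\inf_{v\in\Usm}\,\sup_{q\in\cQ}\,\Phi_i(q,v)
=\sup_{q\in\cQ}\,\inf_{v\in\Usm}\,\Phi_i(q,v)\qquad\forall\, i\in S .
\end{equation}
We call $q^*$ \emph{optimal} if $\Phi(q^*,v)\ge\Phi^*$ for all $v$, and $v^*$
\emph{optimal} if $\Phi(q,v^*)\le\Phi^*$ for all $q$.
\end{definition}

Applying Jensen's inequality to \eqref{rew} gives the Gibbs inequality: if $\xi$ is
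carried by $J\subset S$ and $h\in\RR^s$, then
\begin{equation}\label{gibbs}
\tc(i,\xi,y)+\xi\cdot h\;\le\;\log\sum_{j\in J}a_{ij}(y)\E^{h_j},
\end{equation}
with equality when $\xi_j$ is proportional to $a_{ij}(y)\E^{h_j}$ on $J$.

\section{Linear programs for the game}\label{S3}

We first treat the case in which $\tc$ is finite, and hence continuous and bounded:
\begin{equation}\label{H}
p(j\,|\,i,u)>0\qquad\text{for all } i\in S,\ j\in N_i,\ u\in\Act. \tag{H}
\end{equation}
This places no restriction on the communicating classes. It is removed in
Section~\ref{S3.1}. The programs of \cite{AB} are the following.

\medskip\noindent\textbf{Primal program.}
Minimize $\sum_i\beta_i$ over $\beta,V\in\RR^s$ and $v\in\Usm$, subject to
\begin{equation}\label{LP}
\beta\ge q\beta,\qquad \beta+V\ge\tc(q,v)+qV\qquad\forall\,q\in\cQ. \tag{LP}
\end{equation}

\noindent\textbf{Dual program.}
Maximize $\sum_i w_i$ over $w\in\RR^s$ and finite nonnegative measures $\mu_i,\nu_i$ on
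$\PA(N_i)$, with total masses denoted by $\pi_i,\sigma_i$, subject to
\begin{equation}\label{LD}
\begin{aligned}
\sum_i\int(\delta_{ij}-\xi_j)\,\mu_i(d\xi)&=0 &&\forall\,j\in S,\\
\sum_i\int(\delta_{ij}-\xi_j)\,\nu_i(d\xi)+\pi_j&=1 &&\forall\,j\in S,\\
\int\tc(i,\xi,u)\,\mu_i(d\xi)&\ge w_i &&\forall\,(i,u)\in S\times\Act .
\end{aligned}\tag{LP$'$}
\end{equation}
The second constraint forces $\pi_i+\sigma_i\ge1$. A feasible point therefore
\emph{induces} a kernel $\hat q\in\cQ$, whose $i$th row is the mean of $\mu_i/\pi_i$
if $\pi_i>0$, and the mean of $\nu_i/\sigma_i$ otherwise.

The next definition and lemma do not use \eqref{H}. We apply them with $Y=\PA(\Act)$
in this section and with $Y=\Act$ in the next.

\begin{definition}\label{D}
Let $Y$ be a nonempty compact metric space, and let $a_{ij}\colon Y\to[0,\infty)$ be
continuous, with $\sum_j a_{ij}(y)>0$ for all $i$ and $y$. A \emph{ranked solution}
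consists of ranks $\ell\in\mathbb{N}^s$, vectors $g,V\in\RR^s$, and $v^*\in Y^s$, such
that $\ell_j\le\ell_i$ implies $g_j\le g_i$, and, for each $i$,
\begin{equation}\label{DP}
\E^{g_i+V_i}=\min_{y\in Y_i}\ \sum_{j:\,\ell_j=\ell_i}a_{ij}(y)\E^{V_j},
\qquad Y_i:=\{y: a_{ij}(y)=0\text{ whenever }\ell_j>\ell_i\},
\end{equation}
with the minimum attained at $v^*_i\in Y_i$.
\end{definition}

\begin{lemma}\label{L}
A ranked solution exists.
\end{lemma}

\begin{proof}
The map $T_i(h):=\min_{y\in Y}\log\sum_j a_{ij}(y)\E^{h_j}$ is nonexpansive in the
sup norm. For $\epsilon>0$, let $h=h^\epsilon$ be the fixed point of the contraction
$T/(1+\epsilon)$. Then $(1+\epsilon)\|h\|\le\|T(0)\|+\|h\|$, so $\epsilon h$ is bounded,
and
\begin{equation}\label{disc}
\E^{\epsilon h_i}=\min_{y\in Y}\sum_j a_{ij}(y)\E^{h_j-h_i}.
\end{equation}
Let $y_i^\epsilon$ attain this minimum. Send $\epsilon$ to $0$ along a sequence on
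which $\epsilon h\to g$, $y^\epsilon_i\to v^*_i$, and
$h_j-h_i\to d_{ij}\in[-\infty,\infty]$ for all $i,j$.

The relation $d_{ij}<\infty$ is transitive and total. Hence, with
$\ell_i:=\#\{j:d_{ij}<\infty\}$, it holds exactly when $\ell_j\le\ell_i$, and in that
case $g_j-g_i=\lim\epsilon(h_j-h_i)\le0$. Put $V_j:=d_{kj}$, where $k$ is the first
state with $\ell_k=\ell_j$. Then $\E^{h_j-h_i}$ tends to $0$, $\E^{V_j-V_i}$ or $\infty$
according as $\ell_j$ is less than, equal to or greater than $\ell_i$.

Inserting a fixed $y\in Y_i$ in \eqref{disc} and taking limits shows that the sum in
\eqref{DP} is at least $\E^{g_i+V_i}$. Now insert $y_i^\epsilon$. The left side of
\eqref{disc} is bounded, so $a_{ij}(y^\epsilon_i)\to0$ when $\ell_j>\ell_i$, that is,
$v^*_i\in Y_i$. Dropping the terms with $\ell_j\ne\ell_i$ and taking limits shows that
the sum in \eqref{DP} at $v_i^*$ is at most $\E^{g_i+V_i}$.
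\end{proof}

For any ranked solution, put $V^t:=V+t\ell$. As $t\to\infty$, we have
$\sum_j a_{ij}(v^*_i)\E^{V^t_j-V^t_i}\to\E^{g_i}$, because there are no terms of higher
rank and those of lower rank tend to zero. So for each $\eta>0$ and all large $t$,
\begin{equation}\label{up}
\sum_j a_{ij}(v^*_i)\,\E^{V^t_j}\;\le\;\E^{g_i+\eta+V^t_i}\qquad\forall\,i\in S.
\end{equation}

\begin{theorem}\label{T3}
Under \eqref{H}, the game has a value $\Phi^*\in\RR^s$. Moreover:
\begin{itemize}
\item[(i)] Every feasible $\beta$ in \eqref{LP} satisfies $\beta\ge\Phi^*$, and
$\beta=\Phi^*+\eta\one$ is feasible for every $\eta>0$. The maximum in \eqref{LD}
equals $\sum_i\Phi^*_i$, and is attained with each $\mu_i,\nu_i$ carried by one point.
\item[(ii)] There is an optimal pair $(q^*,v^*)\in\cQ\times\Usm$.
\item[(iii)] The inner supremum and infimum in \eqref{val} are attained, the latter
in $\Upm$.
\item[(iv)] If $(\beta,V,v)$ is feasible for \eqref{LP}, then $\Phi(q,v)\le\beta$ for
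all $q\in\cQ$. In particular, $v$ is optimal whenever the triple attains the infimum.
The kernel induced by any maximizer of \eqref{LD} is optimal.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\Pi_q$ be the Ces\`aro limit of the powers of $q$, so that
$\Pi_qq=q\Pi_q=\Pi_q$ and $\Phi(q,v)=\Pi_q\tc(q,v)$.
By \eqref{H}, the weight \eqref{geo} is positive and continuous on $Y=\PA(\Act)$ if
$j\in N_i$, and is identically zero otherwise. Take a ranked solution $(\ell,g,V,v^*)$.
Since $v_i^*\in Y_i$, we have $\ell_j\le\ell_i$ for all $j\in N_i$. Therefore $Y_i=Y$,
and $g\ge qg$ for all $q\in\cQ$.

\smallskip\emph{Step 1: the minimizer.}
For any feasible point of \eqref{LP}, multiplying the second constraint by $\Pi_q$
and iterating the first gives
\begin{equation}\label{weak}
\Phi(q,v)\le\Pi_q\beta\le\beta\qquad\forall\,q\in\cQ .
\end{equation}
By \eqref{gibbs} and \eqref{up}, $(g+\eta\one,V^t,v^*)$ is feasible for large $t$.
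As $\eta>0$ is arbitrary, $\Phi(q,v^*)\le g$ for all $q$.

\smallskip\emph{Step 2: the maximizer.}
Define the twisted kernel
\[
q^*_{ij}:=a_{ij}(v^*_i)\,\E^{V_j-V_i-g_i}\ \text{ if }\ell_j=\ell_i,
\qquad q^*_{ij}:=0\ \text{ otherwise.}
\]
By \eqref{DP}, $q^*\in\cQ$. It preserves rank, so $q^*g=g$, and \eqref{rew} gives
$\tc(q^*,v^*)=g+V-q^*V$. Fix $y\in Y$. At the point $(1-\theta)v^*_i+\theta y$ the
weights are $a_{ij}(v_i^*)^{1-\theta}a_{ij}(y)^\theta$, and the sum in \eqref{DP} is
smallest at $\theta=0$. Differentiating there, we get
\begin{equation}\label{foc}
0\le\sum_{j\in N_i}q^*_{ij}\log\frac{a_{ij}(y)}{a_{ij}(v^*_i)}
=\tc(i,q^*_i,y)-\tc(i,q^*_i,v^*_i).
\end{equation}
Thus $\tc(q^*,v)\ge g+V-q^*V$ for every $v\in\Usm$. Multiplying by $\Pi_{q^*}$ gives
$\Phi(q^*,v)\ge g$.

It follows that the value is $\Phi^*=g$ and that (ii) holds. Taking $q=q^*$ in
\eqref{weak} shows that every feasible $\beta$ is at least $g$. This proves the
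assertions about \eqref{LP} in (i) and (iv).

\smallskip\emph{Step 3: best replies.}
Against $q$, choose at each $i$ an action minimizing $\tc(i,q_i,\cdot)$.
Against $v$, apply (ii) to the model with a single action and weights $a_{ij}(v_i)$.
This proves (iii).

\smallskip\emph{Step 4: the dual program.}
Let $(\mu,\nu,w)$ be feasible, and view $\pi,\sigma$ as row vectors. Let $v$ be a pure
best reply to the induced kernel $\hat q$, and put $\phi:=\Phi(\hat q,v)\le g$.
The first constraint reads $\pi\hat q=\pi$. The third gives
$w_i\le\pi_i\tc(i,\hat q_i,v_i)$, since $\tc$ is concave in $\xi$. Hence
\begin{equation}\label{chain}
\sum_i w_i\le\pi\,\tc(\hat q,v)=\pi\phi\le\pi g
=\sum_i g_i-\sum_i\int(g_i-\xi\cdot g)\,\nu_i(d\xi)\le\sum_i g_i .
\end{equation}
The second equality is the second constraint multiplied by $g_j$ and summed over $j$.
The integrands are nonnegative because $g\ge qg$ on $\cQ$.

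To attain this bound, take $\pi:=\one^{\mathsf T}\Pi_{q^*}$. The convex cone
$\{\sigma(I-q^*):\sigma\ge0\}$ is finitely generated, hence closed. It contains
$\one^{\mathsf T}(I-(q^*)^k)$ for every $k$, by telescoping, and so it contains the
Ces\`aro limit $\one^{\mathsf T}-\pi$. Choose $\sigma\ge0$ with
$\sigma(I-q^*)=\one^{\mathsf T}-\pi$. Let $\mu_i$ and $\nu_i$ put masses $\pi_i$ and
$\sigma_i$ at $q^*_i$, and let $w_i:=\pi_i\tc(i,q^*_i,v^*_i)$. This point is feasible by
\eqref{foc}, and $\sum_iw_i=\sum_i\Phi_i(q^*,v^*)=\sum_ig_i$.

Finally, at any maximizer equality holds throughout \eqref{chain}. Then
$f:=g-\phi\ge0$ vanishes where $\pi_i>0$. Where $\pi_i=0$ we have $g_i=\hat q_i\cdot g$,
and so $f_i=\hat q_i\cdot f$. Suppose $\max_i f_i>0$, and let $R$ be the set where this
maximum is attained. Then $\pi=0$ on $R$, and $R$ is closed under $\hat q$.
Summing the second constraint over $j\in R$ gives the contradiction
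\[
|R|\le\sum_{i\in R}\sigma_i\Bigl(1-\sum_{j\in R}\hat q_{ij}\Bigr)=0 .
\]
Hence $\phi=g$, that is, $\hat q$ is optimal.
\end{proof}

\subsection{Supports that depend on the action}\label{S3.1}

Call $(i,j)$ a \emph{common edge} if $p(j\,|\,i,u)>0$ for all $u$. Let $S_0$ be the
set, possibly empty, of states at which an infinite path of common edges starts.
The \emph{pruned model} has state space $S_0$, keeps the weights of the common edges
within $S_0$, and sets the other weights to zero. It satisfies \eqref{H}, and it is the
original model if that satisfies \eqref{H}. By \eqref{rew}, a row allowed in the pruned
model earns the same reward in both models.

\begin{theorem}\label{T3b}
For every finite model the game has a value. It is $-\infty$ off $S_0$, and on $S_0$
it is the value of the pruned model, to which Theorem~\ref{T3} applies.
Every optimal kernel of the pruned model, extended arbitrarily off $S_0$, is optimal.
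For each $\eta>0$, some $v\in\Usm$ satisfies $\Phi(q,v)\le\Phi^*+\eta\one$ for all $q$.
Theorem~\ref{T3}\,(iii) remains true.
\end{theorem}

\begin{proof}
Given $v$, call $(i,j)$ a $v$-edge if $a_{ij}(v_i)>0$, and let $S_v$ be the set of states
at which an infinite path of $v$-edges starts. If $\Phi_i(q,v)>-\infty$, then by
\eqref{rew} the $q$-chain started at $i$ uses only $v$-edges, and so it starts and stays
in $S_v$. Thus, against $v$, the maximizer gets $-\infty$ off $S_v$, and on $S_v$ faces
the single action model with weights $a_{ij}(v_i)$, $i,j\in S_v$.
Best replies therefore exist as in Step~3.

Extend an optimal pair $(q^*,v^*)$ of the pruned model arbitrarily off $S_0$.
From $S_0$, the kernel $q^*$ still guarantees the pruned value.
Let $v$ follow $v^*$ with probability $1-\theta$ and choose a uniform action with
probability $\theta>0$. Then the $v$-edges are the common edges, and $S_v=S_0$.
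Since the pruned rewards are bounded, $v$ holds the maximizer to the pruned value plus
$O(\theta)$ on $S_0$, and to $-\infty$ elsewhere. Let $\theta\to0$.
\end{proof}

\section{Dynamic programming}\label{S4}

We now take $Y=\Act$ in Definition~\ref{D}, and do not assume \eqref{H}.
We also consider the \emph{sequential game}, in which the maximizer sees the action,
as in \cite{FH} and in the entropy games of \cite{AGGG}. Here the maximizer chooses a
family $(q^u)_{u\in\Act}$ of kernels in $\cQ$. Against $v\in\Usm$, the chain has rows
$P_i=\sum_uv_i(u)q^u_i$ and rewards $r_i=\sum_uv_i(u)\tc(i,q^u_i,u)$, and the payoff is
$\lim_n\frac1n\sum_{k<n}P^kr$. Both players now influence the transitions.

\begin{theorem}\label{T4}
For every finite model, \eqref{DP} with $Y=\Act$ has a ranked solution, and every such
solution $(\ell,g,V,v^*)$ has the following properties.
\begin{itemize}
\item[(i)] $g=\lambda^*$, and the pure policy $v^*$ attains $\lambda_i^*$ from every
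state $i$.
\item[(ii)] The sequential game has value $\lambda^*$, and an optimal pair in which the
minimizer uses $v^*$.
\item[(iii)] $\lambda^*_i=\min_{v\in\Upm}\max_{q\in\cQ}\Phi_i(q,v)\ge\Phi^*_i$ for all
$i$. The single controller game has an optimal pure policy if and only if
$\Phi^*=\lambda^*$.
\end{itemize}
\end{theorem}

\begin{proof}
Existence is Lemma~\ref{L}. For large $t$,
\begin{equation}\label{low}
\sum_{j:\,\ell_j\ge\ell_i}a_{ij}(u)\,\E^{V^t_j}\;\ge\;\E^{g_i+V^t_i}
\qquad\forall\,(i,u)\in S\times\Act .
\end{equation}
For $u\in Y_i$ this follows from \eqref{DP}. For $u\notin Y_i$, the sum has a positive
term of higher rank, which outgrows the right side.

(i) Fix an initial state $k$. For $\Psi\ge0$, put
$M_n:=\mathbb{E}_k[\E^{\sum_{m<n}c(X_m,Z_m)}\Psi_{X_n}]$. Conditioning on the past gives
\[
M_{n+1}=\mathbb{E}_k\Bigl[\E^{\sum_{m<n}c(X_m,Z_m)}\sum_ja_{X_nj}(Z_n)\Psi_j\Bigr].
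\]
First let $\Psi_j=\E^{V^t_j}$ if $\ell_j\ge\ell_k$, and $\Psi_j=0$ otherwise.
By \eqref{low}, $M_{n+1}\ge\E^{g_k}M_n$ under every admissible control.
Since $M_0>0$ and $\Psi$ is bounded, $\lambda_k^*\ge g_k$.
Next let $\Psi_j=\E^{V^t_j}$ for all $j$, and use $v^*$. The rank of $X_n$ never
increases, so \eqref{up} gives $M_{n+1}\le\E^{g_k+\eta}M_n$. Since $\min_j\Psi_j>0$ and
$\eta$ is arbitrary, the cost of $v^*$ is at most $g_k$.

(ii) Fix $t$ satisfying \eqref{low}, and let the row $q^u_i$ be proportional to the terms
of the sum there. For every $v$ we then have $Pg\ge g$ and, by the equality case of
\eqref{gibbs}, $r+PV^t\ge g+V^t$. So the payoff is at least $g$.
Conversely, let any family $(q^u)$ play against $v^*$. By \eqref{gibbs} and \eqref{up},
$r+PV^t\le g+\eta\one+V^t$ for large $t$. If the payoff from $k$ is not $-\infty$, then
the chain uses only edges with $a_{ij}(v^*_i)>0$, and its rank never increases.
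Averaging the last inequality along the chain bounds the payoff by $g_k+\eta$.

(iii) Against a pure policy the two games coincide. So, by (ii),
$\max_q\Phi_i(q,v)\ge\lambda_i^*$ for all $v\in\Upm$ and all $i$, with equality at $v^*$.
Both assertions follow.
\end{proof}

\begin{remark}
The equations in \cite[Theorem~4.1]{AB} are
\begin{equation}\label{ABDP}
g_i=\max_{\xi\in\PA(N_i)}\xi\cdot g,\qquad
g_i+V_i=\min_{u\in\Act}\,\max_{\xi\in B_i}\,\bigl[\tc(i,\xi,u)+\xi\cdot V\bigr],
\end{equation}
where $B_i$ is the set of maximizers in the first equation, namely the
$\xi\in\PA(N_i)$ carried by $\{j:g_j=g_i\}$. By \eqref{gibbs}, a real solution of
\eqref{ABDP} is a ranked solution with the states ranked by $g$. So it has $g=\lambda^*$.
Conversely, under \eqref{H}, a ranked solution gives a pair $(g,V^t)$ that satisfies the
first equation exactly and the second up to $O(\E^{-t})$. The error comes from states of
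lower rank with the same value of $g$. Allowing such ties is what makes \eqref{DP}
solvable when \eqref{ABDP} is not. See \cite{WA} for a recent study of the solvability
of systems like \eqref{ABDP}.
\end{remark}

\section{Comments on the statements in \cite{AB}}\label{S5}

In each example $S=\{1,2\}$.

\begin{example}[no optimal pure policy]\label{Ex1}
Let $\Act=\{1,2\}$ and $c\equiv0$, and let $p(j\,|\,i,u)$ be $9/10$ if $j=u$ and $1/10$
otherwise. Clearly $\lambda^*=0$. For the uniform $y$, all the weights \eqref{geo} equal
$3/10$, so $\tc(i,\xi,y)\le\log(3/5)$ for all $\xi$ by \eqref{gibbs}. The uniform $\xi$
earns exactly $\log(3/5)$ against either action. Hence
\[
\Phi^*_1=\Phi_2^*=\log(3/5)<0=\lambda^*_1=\lambda_2^* .
\]
Against a pure $v$, the rows $q_i=p(\cdot\,|\,i,v_i)$ earn $0$, so no pure policy is
optimal. This refutes \cite[Theorem~3.1\,(ii)]{AB} and the identity
$\max_i\lambda_i^*=\max_i\Phi_i^*$ in \cite[Theorem~4.1]{AB}.
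\end{example}

\begin{example}[no primal minimum]
Take a single action, with $c(1)=0$, $c(2)=1$, $p(1\,|\,1)=1$ and $p(2\,|\,2)=1/\E$.
This is the example of \cite{CH04}, at the one parameter value not examined in
\cite[Section~V]{AB}. Here $a_{11}=a_{22}=1$ and $a_{21}=\E-1$. So $\ell=(1,2)$ and
$g=V=0$ form a ranked solution, and $\Phi^*=\lambda^*=0$. By the equality case of
\eqref{gibbs}, a feasible point of \eqref{LP} satisfies
\[
\E^{\beta_2}\ge1+(\E-1)\E^{V_1-V_2}>1 ,
\]
so the infimum is not attained. A solution of \eqref{ABDP} would have $g=0$ and hence
$1=1+(\E-1)\E^{V_1-V_2}$, so there is none.
\end{example}

\begin{example}[failure of \eqref{H}]
If the probabilities $9/10$ and $1/10$ in Example~\ref{Ex1} are replaced by $1$ and $0$,
there are no common edges, and $\Phi^*\equiv-\infty$.

Next let $\Act=\{1,2\}$ and $c\equiv0$, let state $2$ be absorbing, and let
$p(\cdot\,|\,1,1)=(\frac12,\frac12)$ and $p(\cdot\,|\,1,2)=(1,0)$. With $\theta=v_1(1)$,
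the quantity $\max_q\Phi_1(q,v)$ equals $-\theta\log2$ if $\theta<1$, and $0$ if
$\theta=1$. So $\Phi^*_1=-\log2$, and no $v\in\Usm$ is optimal.
Without pruning, \eqref{LP} forces $\beta_1\ge\beta_2\ge0$ and is solved by $\beta=V=0$,
so it gives neither the value nor an optimal policy. Likewise, \eqref{LD} is solved by
$w=0$ and $\mu_1=\nu_2=0$, with $\nu_1$ and $\mu_2$ putting masses $1$ and $2$ at
$\xi=(0,1)$. The induced kernel earns $-\infty$ from state $1$ against action $2$.
\end{example}

\section{Future directions}

In general the linear programs of the pruned model give only a lower bound on the
risk-sensitive cost. It would be useful to estimate the gap $\lambda^*-\Phi^*$ from the
data, and to find tighter convex relaxations. The ranks in Lemma~\ref{L} rely on the
finiteness of $S$, and we do not know what should replace them on a general state space.

\begin{thebibliography}{99}

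\bibitem{AGGG} Akian, M., Gaubert, S., Grand-Cl\'ement, J., and Guillaud, J. (2019)
``The operator approach to entropy games'', arXiv:1904.05151.

\bibitem{AC} Alan\'is-Dur\'an, A., and Cavazos-Cadena, R. (2012)
``An optimality system for finite average Markov decision chains under risk-aversion'',
\textit{Kybernetika} 48(1), 83--104.

\bibitem{AB} Arapostathis, A., and Borkar, V. S. (2021)
``Linear and dynamic programs for risk-sensitive cost minimization'',
\textit{Proc.\ 60th IEEE Conference on Decision and Control}, 3042--3047.
Statements and numbering refer to arXiv:2103.07993.

\bibitem{Borkar} Borkar, V. S. (2023)
``Risk-sensitive control, single controller games and linear programming'',
arXiv:2310.17277.

\bibitem{CH04} Cavazos-Cadena, R., and Hern\'andez-Hern\'andez, D. (2004)
``A characterization of exponential functionals in finite Markov chains'',
\textit{Math.\ Methods Oper.\ Res.} 60(3), 399--414.

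\bibitem{CH11} Cavazos-Cadena, R., and Hern\'andez-Hern\'andez, D. (2011)
``Discounted approximations for risk-sensitive average criteria in Markov decision
chains with finite state space'', \textit{Math.\ Oper.\ Res.} 36(1), 133--146.

\bibitem{FH} Fleming, W. H., and Hern\'andez-Hern\'andez, D. (1997)
``Risk-sensitive control of finite state machines on an infinite horizon I'',
\textit{SIAM J.\ Control Optim.} 35(5), 1790--1810.

\bibitem{HK} Hordijk, A., and Kallenberg, L. C. M. (1979)
``Linear programming and Markov decision chains'',
\textit{Management Science} 25(4), 352--362.

\bibitem{HM} Howard, R. A., and Matheson, J. E. (1972)
``Risk-sensitive Markov decision processes'',
\textit{Management Science} 18, 356--369.

\bibitem{Kingman} Kingman, J. F. C. (1961)
``A convexity property of positive matrices'',
\textit{Quart.\ J.\ Math.} 12, 283--284.

\bibitem{Vrieze} Vrieze, O. J. (1981)
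``Linear programming and undiscounted stochastic games in which one player controls
transitions'', \textit{OR Spektrum} 3, 29--35.

\bibitem{WA} Wang, Y., and Atia, G. (2026)
``Vector Bellman theory for multichain robust average-reward Markov decision processes'',
arXiv:2609.28792.

\end{thebibliography}
\end{document}
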